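# Periodic Staleness in Convex Consensus ADMM: Convergence for All Parameters at a Staleness-Independent Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The windowed and quantized group-based ADMM of Wei et al. computes local updates from a cached global model that is refreshed every $H$ iterations. Its analysis requires smooth objectives and a large penalty. We ask whether the cache preserves the unconditional convergence of ADMM on convex problems, and show that it does. The whole sequence converges for all closed convex objectives with a Karush-Kuhn-Tucker (KKT) pair, every penalty, every proximal parameter, and every $H$. With penalty $H^{-1/2}$, the best squared KKT residual after $K\ge H$ iterations is $O(1/K)$ with a constant independent of $H$. This matches a lower bound that also holds without staleness. Summable errors preserve convergence, and unbiased quantization adds a variance term. The result does not extend to bounded staleness in general, since switching between any two refresh periods can cause divergence. It also fails for strongly monotone operators, for every $H\ge2$ and all parameters.

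## I. Introduction

Consensus optimization by the alternating direction method of multipliers (ADMM) alternates local solves with global averaging and dual updates [2]. On convex problems the method converges for every positive penalty, with or without a proximal term, and needs no smoothness [3], [4]. Parameter choices therefore affect speed but not correctness.

Wei et al. [1] recently introduced Windowed and Quantized Group-Based ADMM (WQ-GADMM) for edge networks. Its local problems combine current dual variables with a cached global model. The cache is replaced when its age exceeds $\tau_{\max}$, so it is refreshed with period $H=\tau_{\max}+1$. For $L$-smooth, possibly nonconvex objectives, they bound the average KKT residual. The penalty must exceed a multiple of $L$, and the constants in the bound grow as $H^2$.

This raises the question of whether the cached method still converges for all parameters when the problem is convex. The classical proof treats ADMM as a proximal point method for a monotone operator. No proof using only monotonicity can work here, because we show that the cached method diverges on some strongly monotone problems.

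We answer the question affirmatively with an inequality specific to subgradients. It compares each subgradient with a geometrically weighted average of those produced since the last refresh. The resulting potential is the classical one, with the weight of the global model changed to $H/(1-\beta^H)$. Here $\beta=\eta/(\rho+\eta)$, $\rho$ is the penalty, and $\eta$ is the proximal parameter.

This paper makes three contributions.

1. We prove that the whole sequence converges on nonsmooth convex problems for all $\rho>0$, $\eta\ge0$, and $H\ge1$. The analysis covers summable errors and gives an $O(1/K+\sigma_q^2)$ residual bound under unbiased quantization (Theorem 5).

2. We show that periodic staleness changes the optimally tuned worst-case residual by at most an absolute factor. If $D$ is the initial distance to a KKT pair, the best squared residual within $K\ge H$ iterations is at most $32D^2/K$ after tuning. No parameters or refresh schedule can guarantee less than $D^2/(4K)$ (Corollary 6 and Theorem 7).

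3. We show that convergence fails, for every $\rho$ and $\eta$, if periodicity is weakened to bounded staleness or convexity is weakened to monotonicity (Theorems 8 and 9).

Section II discusses earlier work. Sections III and IV state the problem and the iteration. Section V proves convergence, Section VI gives the lower bound and counterexamples, and Section VII concludes.

## II. Related Work

### A. ADMM with Stale Information

Zhang and Kwok [5] analyze asynchronous consensus ADMM under a statistical assumption on worker arrivals. Chang et al. [6] give a deterministic guarantee. Even for convex objectives, it requires smooth local losses, a large penalty, and a server proximal weight that grows quadratically with the delay. ARock [7] uses delay-dependent stepsizes. Wu et al. [8] obtain delay-free parameters by sampling blocks uniformly and independently of the delays. The bound for P-GADMM [9] has a nonvanishing $O(\tau_{\max}^2)$ term.

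These protocols allow partial participation and differ from the cache rule of [1], so our results do not subsume theirs. To our knowledge, convergence under that rule was not known for nonsmooth objectives or arbitrary penalties.

### B. Nested Primal-Dual Methods

When $\eta=0$, the iterations between two refreshes are warm-started dual gradient steps for a proximal subproblem. Lin and Shroff [10] analyze a method of this kind for multipath routing, with a stepsize bound that shrinks as the finite number of inner steps grows. Chen and Loris [11] obtain stepsizes independent of that number by passing the *average* of the inner primal iterates to the outer loop; see also [12].

WQ-GADMM passes the *last* iterate. Moreover, for $\eta>0$ its inner loop is no longer dual ascent, and the dual variables oscillate even when the objective is zero.

### C. Proof Techniques

Lemma 2 is a time-varying instance of the multiplier inequalities of Zames and Falb [13], used for optimization algorithms in [14]. Comparison with running averages also appears in the last-iterate analysis of Zamani and Glineur [15]. The particular weights and the estimate in Lemma 3 are the new ingredients.

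Two nearly parallel lines are a standard hard instance for Douglas-Rachford splitting [16], [17]. Destabilization by switching between two oscillators is classical [18].

## III. System Model and Problem Formulation

There are $G$ groups with objectives $\phi_g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. Let $f(x)=\sum_g\phi_g(x_g)$, let $V=\{x:x_1=\dots=x_G\}$, and let $\Pi$ be the orthogonal projection onto $V$. We identify a global model with its $G$-fold copy in $V$. The problem is

$$\operatorname{minimize}\ f(x)\quad\text{subject to}\quad x\in V. \tag{1}$$

A KKT pair is a pair $(w^*,\lambda^*)\in V\times V^\perp$ with

$$0\in\partial f(w^*)+\lambda^*. \tag{2}$$

## IV. ADMM with a Periodically Refreshed Cache

Start from $x^0=w^0\in V$ and $u^0=0$. One logical iteration of WQ-GADMM is

$$\bar x^{k+1}=\arg\min_x\Big\{f(x)+\frac\rho2\|x-z^k+u^k-\varepsilon_d^k\|^2+\frac\eta2\|x-x^k\|^2\Big\}, \tag{3}$$

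$$x^{k+1}=\bar x^{k+1}+\varepsilon_u^{k+1},\qquad w^{k+1}=\Pi x^{k+1},\qquad u^{k+1}=u^k+r^{k+1}. \tag{4}$$

Here $r^k=x^k-w^k$, the multiplier is $\lambda^k=\rho u^k\in V^\perp$, and the cache is

$$z^k=w^{H\lfloor k/H\rfloor}. \tag{5}$$

The order in which groups are activated within a window does not affect these equations. We call the $H$ iterations that share a cache an *epoch*.

The vectors $\varepsilon_d^k$ and $\varepsilon_u^{k+1}$ are the downlink and uplink errors. A local solve with optimality residual $e$ is covered by adding $e/\rho$ to $\varepsilon_d^k$. The iteration is *exact* if all errors vanish.

The local update produces the subgradient

$$\bar p^{k+1}=-\rho(\bar x^{k+1}-z^k+u^k-\varepsilon_d^k)-\eta(\bar x^{k+1}-x^k)\in\partial f(\bar x^{k+1}). \tag{6}$$

The squared KKT residual is

$$\mathcal R^k=\|\bar p^k+\lambda^k\|^2+\|\bar x^k-w^k\|^2.$$

For exact iterations and smooth objectives, this is the residual used in [1].

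## V. Convergence Analysis

### A. Assumptions and Notation

**Assumption 1 (Convex objectives).** Each $\phi_g$ is proper, closed, and convex, and a KKT pair exists.

Throughout this section, $\rho>0$, $\eta\ge0$, and $H\ge1$ are arbitrary. The letter $C$ denotes constants that depend only on these three parameters. Put $\alpha=\rho/(\rho+\eta)$ and $\beta=1-\alpha$. For $j\ge1$, define

$$\ell_j=1+\beta+\dots+\beta^{j-1},\qquad \mu_j=\frac j{\ell_j},\qquad \nu_j=\mu_j-1,\qquad m_j=\frac{\mu_j}\alpha=\frac j{1-\beta^j}.$$

Then $\nu_j\ge0$ and $\nu_1=0$. For a fixed KKT pair, set $D^2=\|w^0-w^*\|^2+\|\lambda^*\|^2$ and

$$\Psi^k=\rho^2m_H\|w^k-w^*\|^2+\|\lambda^k-\lambda^*\|^2+\rho\eta\|r^k\|^2. \tag{7}$$

In the lemmas we subtract $w^*$ from the primal variables and $\lambda^*/\rho$ from $u^k$. We also replace $\eta$ by $\eta/\rho$ and $f$ by

$$x\mapsto\big(f(w^*+x)-f(w^*)+\langle\lambda^*,x\rangle\big)/\rho.$$

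This preserves (3)–(5), $\alpha$, and $\beta$. It divides $\Psi^k$ and $\|\bar p^k+\lambda^k\|^2$ by $\rho^2$. We may therefore assume

$$\rho=1,\qquad (w^*,\lambda^*)=(0,0),\qquad f\ge f(0)=0. \tag{8}$$

Subscripts $j=0,\dots,H$ now denote positions within one epoch, and $\Delta a_j=a_j-a_{j-1}$. For any sequence $a_1,\dots,a_H$, let

$$\hat a_j=\frac1{\ell_j}\sum_{i=1}^j\beta^{j-i}a_i=\Big(1-\frac1{\ell_j}\Big)\hat a_{j-1}+\frac{a_j}{\ell_j},\qquad \hat a_0=0.$$

These averages satisfy

$$j\hat a_j-(j-1)\hat a_{j-1}=a_j+\nu_j(a_j-\hat a_{j-1}). \tag{9}$$

The proof uses the bilinear form

$$B(p,x)=\sum_{j=1}^H\big\langle j\hat p_j-(j-1)\hat p_{j-1},\,x_j\big\rangle.$$

### B. Auxiliary Lemmas

**Lemma 1 (Weight inequalities).** Let $\rho=1$ and $m_0=\eta$. For every $j\ge1$:

- (a) $m_j-m_{j-1}\ge\frac12$;
- (b) $\nu_{j+1}(1-1/\ell_j)\le\nu_j$;
- (c) $\mu_j-\eta(\mu_{j+1}-\mu_j)\ge\frac12\mu_j$;
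- (d) $\mu_j-\eta\nu_{j+1}/\ell_j\ge\frac12$.

*Proof.* We have $m_1-m_0=1$. If $\beta=0$, then $m_j=j$. Otherwise,

$$m_j=\frac j2+\frac j2\coth\Big(\frac j2\log\frac1\beta\Big),\qquad j\ge1,$$

and $t\coth t$ is increasing for $t>0$. This proves (a).

Let $\Sigma_j=\sum_{i=1}^{j-1}\ell_i$. Since $1-\beta^i=\alpha\ell_i$, we have $\nu_j=\alpha\Sigma_j/\ell_j$. Summing the inequalities $\ell_i+\ell_{j-i}\ge\ell_j$ and $\beta^i+\beta^{j-i}\le1+\beta^j$ over $1\le i<j$ gives

$$2\Sigma_j\ge(j-1)\ell_j,\qquad 2(\ell_j-1)\le(j-1)(1+\beta^j). \tag{10}$$

Because $\Sigma_{j+1}=\Sigma_j+\ell_j$ and $\ell_{j+1}=\ell_j+\beta^j$, part (b) is equivalent to $\ell_j(\ell_j-1)\le(1+\beta^j)\Sigma_j$. This follows from (10).

Next, $\beta\ell_j=\ell_{j+1}-1$ gives

$$\mu_j-\beta\mu_{j+1}=\nu_{j+1}/\ell_j. \tag{11}$$

Since $\eta=\beta/\alpha$, the left side of (c) equals

$$\frac{\nu_{j+1}}{\alpha\ell_j}=\frac{\Sigma_{j+1}}{\ell_j\ell_{j+1}}\ge\frac j{2\ell_j},$$

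where we used (10) with $j+1$. By (11) and (a), the left side of (d) equals

$$\alpha\mu_j+\beta^2(m_{j+1}-m_j)\ge\alpha+\frac{\beta^2}2=\frac{1+\alpha^2}2.\qquad\blacksquare$$

**Lemma 2 (Subgradient inequality).** Under (8), if $p_j\in\partial f(x_j)$ for $1\le j\le H$, then $B(p,x)\ge0$.

*Proof.* Let $\psi_j=f^*(p_j)$, where $f^*$ is the convex conjugate. These numbers are finite, and they are nonnegative because $f(0)=0$. The Fenchel-Young relations give

$$\langle p_j,x_j\rangle=f(x_j)+\psi_j,\qquad \langle\hat p_{j-1},x_j\rangle\le f(x_j)+\hat\psi_{j-1}\quad(j\ge2).$$

Applying (9) first to $p$ and then to $\psi$ yields

$$B(p,x)\ge\sum_{j=1}^H\big[f(x_j)+\psi_j+\nu_j(\psi_j-\hat\psi_{j-1})\big]=\sum_{j=1}^Hf(x_j)+H\hat\psi_H\ge0.\qquad\blacksquare$$

The next lemma is purely algebraic and does not involve $f$.

**Lemma 3 (Epoch estimate).** Let $\rho=1$, and let $x_0,\dots,x_H$ and $u_0\in V^\perp$ be arbitrary. Set $w_j=\Pi x_j$, $r_j=x_j-w_j$, $y_j=w_j-w_0$, and

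$$u_j=u_{j-1}+r_j,\qquad p_j=-(y_j+u_j+\eta\Delta x_j),\qquad 1\le j\le H. \tag{12}$$

Define

$$\Psi_j=m_H\|w_j\|^2+\|u_j\|^2+\eta\|r_j\|^2,\qquad \mathcal S=\sum_{j=1}^H\big(\|y_j\|^2+\eta\|\Delta x_j\|^2+\mu_j\|r_j\|^2\big).$$

Then

$$\Psi_H-\Psi_0+\tfrac12\mathcal S\le-2B(p,x). \tag{13}$$

*Proof.* We estimate the two terms of $B(p,x)=B(p,w)+B(p,r)$ separately.

*Consensus component.* We have $\Pi p_j=-(y_j-\beta y_{j-1})/\alpha$ and $y_0=0$. The weighted sum telescopes, giving $j\Pi\hat p_j=-m_jy_j$. Also,

$$2\langle m_jy_j-m_{j-1}y_{j-1},y_j\rangle=\Delta\big(m_j\|y_j\|^2\big)+(m_j-m_{j-1})\|y_j\|^2+m_{j-1}\|\Delta y_j\|^2.$$

Sum over $j$, and use $w_j=w_0+y_j$, Lemma 1(a), and $m_{j-1}\ge\eta$. This gives

$$-2B(p,w)\ge m_H\big(\|w_H\|^2-\|w_0\|^2\big)+\sum_{j=1}^H\Big(\tfrac12\|y_j\|^2+\eta\|\Delta w_j\|^2\Big). \tag{14}$$

*Disagreement component.* Let $h_j=u_j+\eta\Delta r_j=-(I-\Pi)p_j$ and $q_j=u_j-\hat h_{j-1}$. By (9),

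$$-2B(p,r)=\sum_{j=1}^H2\langle u_j,r_j\rangle+\eta\sum_{j=1}^H2\mu_j\langle\Delta r_j,r_j\rangle+\sum_{j=1}^H2\nu_j\langle q_j,r_j\rangle. \tag{15}$$

The first two sums are

$$\sum_{j=1}^H2\langle u_j,r_j\rangle=\|u_H\|^2-\|u_0\|^2+\sum_{j=1}^H\|r_j\|^2,$$

$$\sum_{j=1}^H2\mu_j\langle\Delta r_j,r_j\rangle=\mu_H\|r_H\|^2-\|r_0\|^2-\sum_{j=1}^{H-1}(\mu_{j+1}-\mu_j)\|r_j\|^2+\sum_{j=1}^H\mu_j\|\Delta r_j\|^2.$$

For the third sum, the averaging recursion gives

$$q_{j+1}-r_{j+1}=u_j-\hat h_j=\Big(1-\frac1{\ell_j}\Big)q_j+\frac1{\ell_j}(-\eta\Delta r_j).$$

Convexity of the squared norm and Lemma 1(b) imply

$$\nu_{j+1}\|q_{j+1}-r_{j+1}\|^2\le\nu_j\|q_j\|^2+\frac{\eta^2\nu_{j+1}}{\ell_j}\|\Delta r_j\|^2.$$

Since $2\langle q_j,r_j\rangle=\|q_j\|^2+\|r_j\|^2-\|q_j-r_j\|^2$ and $\nu_1=0$, we obtain

$$\sum_{j=1}^H2\nu_j\langle q_j,r_j\rangle\ge\sum_{j=1}^H\nu_j\|r_j\|^2-\eta^2\sum_{j=1}^{H-1}\frac{\nu_{j+1}}{\ell_j}\|\Delta r_j\|^2.$$

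Substitute these three relations into (15). For $1\le j<H$, the coefficients of $\|r_j\|^2$ and $\eta\|\Delta r_j\|^2$ are the left sides of Lemma 1(c) and (d). For $j=H$, they are $\mu_H+\eta\mu_H\ge\mu_H+\eta$ and $\mu_H\ge1$. Therefore

$$-2B(p,r)\ge\|u_H\|^2-\|u_0\|^2+\eta\big(\|r_H\|^2-\|r_0\|^2\big)+\frac12\sum_{j=1}^H\big(\mu_j\|r_j\|^2+\eta\|\Delta r_j\|^2\big).$$

Adding (14) and using $\|\Delta x_j\|^2=\|\Delta w_j\|^2+\|\Delta r_j\|^2$ proves (13). $\blacksquare$

**Lemma 4 (Potential decrease).** Under (8), every exact epoch satisfies

$$\Psi_H+\tfrac12\mathcal S\le\Psi_0. \tag{16}$$

In general, let $\epsilon^2$ be the sum of the squared norms of the errors in the epoch. Then

$$\Psi_H+\tfrac14\mathcal S\le\Psi_0+N+C\epsilon^2,\qquad |N|\le C\epsilon\sqrt{\Psi_0}, \tag{17}$$

where $N$ is linear in these errors, with coefficients determined at the start of the epoch.

*Proof.* Write $\varepsilon_{d,j}$ and $\varepsilon_{u,j}$ for the errors of the $j$th step. Comparing (6) with (12) gives

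$$\bar x_j=x_j-\varepsilon_{u,j},\qquad \bar p_j=p_j+\xi_j,\qquad \xi_j=\varepsilon_{d,j}+(1+\eta)\varepsilon_{u,j}. \tag{18}$$

Lemma 2 gives $B(\bar p,\bar x)\ge0$. With Lemma 3, this proves (16).

In the presence of errors, the same inequality reads

$$-B(p,x)\le B(\xi,x)-B(p,\varepsilon_u)-B(\xi,\varepsilon_u).$$

The definitions in Lemma 3 imply

$$\|x_j-w_0\|+\|u_j-u_0\|+\|p_j+u_0\|\le C\sqrt{\mathcal S},\qquad1\le j\le H. \tag{19}$$

Regard $w_0$ and $u_0$ as constant sequences, and put $N=2B(\xi,w_0)+2B(u_0,\varepsilon_u)$. Then $N$ has the stated properties, and

$$-2B(p,x)\le N+C\epsilon\sqrt{\mathcal S}+C\epsilon^2.$$

Lemma 3 and $C\epsilon\sqrt{\mathcal S}\le\mathcal S/4+C^2\epsilon^2$ give (17). $\blacksquare$

### C. Convergence and KKT Residual Bounds

Let $j_k\in\{1,\dots,H\}$ be the position of iterate $k\ge1$ in its epoch, so that $j_k\equiv k\pmod H$.

**Theorem 5 (Convergence for all parameters).** Suppose Assumption 1 holds, and let $\rho>0$, $\eta\ge0$, and $H\ge1$.

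(a) If $\sum_k(\|\varepsilon_d^k\|+\|\varepsilon_u^{k+1}\|)<\infty$, then $(w^k,\lambda^k)$ converges to a KKT pair, and $x^k-w^k\to0$.

(b) For the exact iteration, $\Psi^{nH}$ is nonincreasing in $n$, and

$$\sum_{k=1}^\infty\Big(\|\bar p^k+\lambda^k\|^2+\rho^2j_k\|r^k\|^2\Big)\le\frac{2\Psi^0}\alpha. \tag{20}$$

(c) Suppose that, given the history before iteration $k$, both errors have mean zero and total second moment at most $\sigma_q^2$. Then, for every $K\ge1$,

$$\frac1K\sum_{k=1}^K\mathbb E[\mathcal R^k]\le\frac{8\Psi^0}{\alpha\min\{1,\rho^2\}K}+C\sigma_q^2. \tag{21}$$

*Proof.* We use the normalization (8). Cauchy-Schwarz gives

$$\|p_j+u_j\|^2=\|y_j+\eta\Delta x_j\|^2\le\alpha^{-1}\big(\|y_j\|^2+\eta\|\Delta x_j\|^2\big).$$

Since also $j\le\mu_j/\alpha$, every epoch satisfies

$$\sum_{j=1}^H\big(\|p_j+u_j\|^2+j\|r_j\|^2\big)\le\mathcal S/\alpha. \tag{22}$$

Summing (16) over the epochs and undoing the normalization proves (b).

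For (a), attach the epoch number $n$ to $\mathcal S$ and $\epsilon$. By (17),

$$\sqrt{\Psi^{(n+1)H}}\le\sqrt{\Psi^{nH}}+C\epsilon_n,\qquad\sum_n\epsilon_n<\infty.$$

Hence $\Psi^{nH}$ converges, whichever KKT pair defines it. Summing (17) then gives $\sum_n\mathcal S_n<\infty$. By (18) and (22), $r^k\to0$ and $\mathcal R^k\to0$.

The bounded sequence $(w^{nH},\lambda^{nH})$ has a cluster point in $V\times V^\perp$. Since the graph of $\partial f$ is closed and $\mathcal R^k\to0$, this point is a KKT pair. The potential centered at that pair converges and has a subsequence tending to zero. Thus $(w^{nH},\lambda^{nH})$ converges to the pair, and (19) extends the convergence to all $k$.

For (c), all iterates have finite second moments because proximal maps are Lipschitz. Therefore $\mathbb E[N]=0$ in (17), and $\mathbb E[\epsilon_n^2]\le H\sigma_q^2$. Summation gives

$$\sum_{n<\lceil K/H\rceil}\mathbb E[\mathcal S_n]\le4\Psi^0+CK\sigma_q^2.$$

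By (18) and (22), the sum of $\|\bar p_j+u_j\|^2+\|\bar x_j-w_j\|^2$ over epoch $n$ is at most $2\mathcal S_n/\alpha+C\epsilon_n^2$. Summing and undoing the normalization proves (21). $\blacksquare$

The factor $j_k$ in (20) gives stronger control of the consensus residual as the cache ages. It compensates for the weight $m_H$ in the potential.

**Corollary 6 (Staleness-independent rate).** Under Assumption 1, let $\rho=H^{-1/2}$ and $0\le\eta\le\rho$. For every $K\ge H$, the exact iteration satisfies

$$\min_{1\le k\le K}\mathcal R^k\le\frac{\sum_{k=1}^Kj_k\mathcal R^k}{\sum_{k=1}^Kj_k}\le\frac{32D^2}K.$$

*Proof.* Here $\alpha\ge\frac12$ and $m_H\le2H$, so $\Psi^0\le2D^2$. Since $\rho^2j_k=j_k/H\le1$, inequality (20) gives $\sum_k(j_k/H)\mathcal R^k\le8D^2$. Finally,

$$\sum_{k=1}^K\frac{j_k}H\ge\Big\lfloor\frac KH\Big\rfloor\frac H2\ge\frac K4.\qquad\blacksquare$$

## VI. Lower Bound and Counterexamples

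All iterations in this section are exact. A *refresh schedule* is a sequence of epoch lengths, common to all groups. At the start of each epoch, the cache is set to the current global model.

### A. Optimality of the Rate

Let $c,s>0$ with $c^2+s^2=1$. Let $\phi_1$ and $\phi_2$ be the indicator functions of the lines $\mathbb R(c,s)$ and $\mathbb R(c,-s)$ in $\mathbb R^2$. The only KKT pair is $(0,0)$.

Consider states $x_{1,2}=(a,\pm b)$ and $u_{1,2}=(0,\pm v)$, with subscripts denoting the two groups, and abbreviate them as $(a,b,v)$. The local update projects $\alpha(z-u)+\beta x$ onto the lines. An epoch that starts at $(a,b,v_0)$ therefore reaches $(ct_j,st_j,v_j)$ after $j\ge1$ steps, where

$$t_0=ca+sb,\qquad t_j=\beta t_{j-1}+\alpha(ca-sv_{j-1}),\qquad v_j=v_{j-1}+st_j. \tag{23}$$

**Theorem 7 (Lower bound).** For each $K\ge1$, there is an instance of Assumption 1 with $G=2$, $d=4$, and a unique KKT pair such that

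$$\min_{1\le k\le K}\mathcal R^k\ge\frac{D^2}{4K}>0$$

for all $\rho>0$, all $\eta\ge0$, and every refresh schedule.

*Proof.* Take $s^2=1/(2K)$ and an initial state $(a^0,0,v^0)$. In (23) we have $ca=\chi t_0$, with $\chi=1$ in the first epoch and $\chi=c^2$ afterwards.

Let $\delta_j$ be the determinant of the linear map $(t_0,v_0)\mapsto(t_j,v_j)$. The update of $v$ is a shear, so

$$\delta_j=\beta\delta_{j-1}+\alpha\chi\,\frac{\partial v_{j-1}}{\partial v_0},\qquad\delta_0=1.$$

Starting from $(t_0,v_0)=(0,1)$, induction gives $-s\le t_j\le0$ and $1-js^2\le v_j\le1$ for $j\le K$. A second induction gives $\delta_j\ge\chi(1-(j-1)s^2)$ for $1\le j\le K$.

The first epoch carries an additional factor $c$, from $t_0=ca^0$. Thus the first $j$ steps of any epoch have determinant at least $c^2(1-(j-1)s^2)\ge1-js^2$. Multiplying over the epochs, the map $M_k:(a^0,\rho v^0)\mapsto(t^k,\rho v^k)$ satisfies

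$$\det M_k\ge1-ks^2\ge\tfrac12,\qquad k\le K.$$

Each $\bar p_g^k$ is normal to its line. Projecting $\bar p_g^k+\lambda_g^k$ onto that line shows that

$$\mathcal R^k\ge2s^2\big((t^k)^2+(\rho v^k)^2\big).$$

Now take the direct sum of two copies, with $(a^0,\rho v^0)=(1,0)$ and $(0,1)$. Then $D^2=4$ and

$$\mathcal R^k\ge2s^2\|M_k\|_F^2\ge4s^2\det M_k\ge\frac1K.$$

To meet the convention $u^0=0$, add $\langle\lambda^0,x\rangle$ to $f$ and subtract $\lambda^0$ from all multipliers. This changes neither the residuals nor the initial distance to the KKT pair. $\blacksquare$

### B. Irregular Refresh Times

We use a standard perturbation fact [19]. Suppose $T_0=\operatorname{diag}(\Lambda_0,T')$, where the scalar $\Lambda_0$ is not an eigenvalue of $T'$. Every matrix $T$ near $T_0$ has a unique eigenvalue $\Lambda$ near $\Lambda_0$. This eigenvalue is simple, and it and its normalized eigenvectors are analytic in $T$. The left eigenvector is close to $e_1$, so $T^ne_1$ is unbounded whenever $|\Lambda|>1$.

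**Theorem 8 (Bounded staleness is insufficient).** Let $\rho>0$, $\eta\ge0$, and $H>H'\ge1$. There are two strongly convex quadratics on $\mathbb R^2$, an initial model, and a schedule using only the epoch lengths $H$ and $H'$ for which the iterates are unbounded.

*Proof.* Start with the two lines and let $s\to0$. For a state on the lines, (23) gives

$$t_j=t_0-s(1-\beta^j)v_0+O(s^2),\qquad v_j=v_0+jst_0+O(s^2).$$

An epoch of length $h$ therefore acts on $(t,v)$ as $I+sJ_h+O(s^2)$, where

$$J_h=\begin{pmatrix}0&-(1-\beta^h)\\h&0\end{pmatrix},\qquad J_h^2=-\omega_h^2I,\qquad\omega_h=\sqrt{h(1-\beta^h)}.$$

The product of $n_h=\lfloor\pi/(2s\omega_h)\rfloor$ such epochs tends to

$$\exp\Big(\frac{\pi J_h}{2\omega_h}\Big)=\begin{pmatrix}0&-m_h^{-1/2}\\m_h^{1/2}&0\end{pmatrix}.$$

Let a cycle consist of $n_H$ epochs of length $H$ followed by $n_{H'}$ epochs of length $H'$. Its first epoch sends any state $(a,b,v)$ to a state on the lines with coordinates $(a,v)+O(s)$. Hence the matrix of the cycle on $(a,b,v)$ tends to

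$$\operatorname{diag}\Big(-\sqrt{m_H/m_{H'}},\ 0,\ -\sqrt{m_{H'}/m_H}\Big).$$

By Lemma 1(a), the first entry has modulus greater than one.

Fix a small $s$, and replace the indicator of each line $\mathcal L_g$ by

$$\frac M2\operatorname{dist}^2(x,\mathcal L_g)+\frac1{2M}\|x\|^2.$$

The new proximal maps are linear, preserve the symmetric states, and tend to the projections as $M\to\infty$. For large $M$, the perturbation fact therefore applies to the new cycle matrix. Repeating the cycle from the admissible initial state $(1,0,0)$ gives unbounded iterates. $\blacksquare$

Taking $H=2$ and $H'=1$ shows that a shared cache that is never more than one iteration old can cause divergence.

There is a remedy when each epoch length $H_n$ is known at the start of its epoch. Use $\eta=0$ and $\rho_n=H_n^{-1/2}$, and carry $\lambda$ unchanged between epochs. The potential (7) then equals $\|w-w^*\|^2+\|\lambda-\lambda^*\|^2$ in every epoch. The proof of Theorem 5(a) consequently applies to every bounded schedule.

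### C. Monotone Operators

Replace $\partial\phi_g$ in the optimality condition (6) by a maximal monotone operator $A_g$, as in a convex-concave saddle problem. For $H=1$, the conclusion of Lemma 2 is just monotonicity, so Theorem 5 remains valid. For all longer periods it fails.

**Theorem 9 (Monotonicity is insufficient).** Let $H\ge2$, $\rho>0$, $\eta\ge0$, and $L>0$. There are three strongly monotone, $L$-Lipschitz linear operators on $\mathbb R^2$ and an initial model for which the iteration with period $H$ is unbounded.

*Proof.* Normalize $\rho=1$ and identify $\mathbb R^2$ with $\mathbb C$. Let $\sigma=(2,-1,-1)$ and

$$A_gx=(\theta\sigma_g+\delta)x,$$

where $\theta,\delta\in\mathbb C$ are small. These operators are strongly monotone if $\theta$ is purely imaginary and $\operatorname{Re}\delta>0$.

Consider states in which group $g$ has model $w+\sigma_gr$ and dual variable $\sigma_gu$, with $(w,r,u)\in\mathbb C^3$. Since $\sigma_g^2=\sigma_g+2$, an epoch satisfies $\Delta u_j=r_j$ and

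$$\begin{aligned}w_j-w_0+\eta\Delta w_j+\delta w_j+2\theta r_j&=0,\\u_j+\eta\Delta r_j+\theta(w_j+r_j)+\delta r_j&=0.\end{aligned} \tag{24}$$

At $\theta=\delta=0$, the coordinate $w$ is constant. The one-step map on $(r,u)$ has eigenvalues $\beta\pm i\sqrt{\alpha\beta}$, of modulus $\sqrt\beta<1$. The epoch matrix therefore has an analytic simple eigenvalue $\Lambda(\theta,\delta)$ near one. The state $(1,0,-\theta)$ is fixed when $\delta=0$, so $\Lambda(\theta,0)=1$.

Let a dot denote $\partial/\partial\delta$ at $\delta=0$. We show that $\dot\Lambda$ is not real for small imaginary $\theta\ne0$.

Take the trajectory of the eigenvector with $w_0=1$, extended to all $j\in\mathbb Z$ so that a shift by $H$ multiplies it by $\Lambda$. Then $\dot w_0=0$, $\dot w_{j+H}=\dot w_j+\dot\Lambda$, and $\dot r$ is $H$-periodic. Differentiate (24) and apply $\Delta$ to the second equation to obtain

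$$\begin{aligned}\dot w_j+\eta\Delta\dot w_j+1+2\theta\dot r_j&=0\qquad(1\le j\le H),\\(I+\eta\Delta^2+\theta\Delta)\dot r&=-\theta\Delta\dot w.\end{aligned} \tag{25}$$

At $\theta=0$ this gives $\dot\Lambda=-(1-\beta^H)\ne0$. For small $\theta$, put $\gamma=1/\dot\Lambda$ and write

$$\gamma\dot w_j=\frac jH+y_j-y_H,$$

where $y$ is $H$-periodic with mean zero. On the space of such sequences, the eigenvalues of $\Delta$ have positive real part. Hence $\Delta$, $I+\eta\Delta$, and $I+\eta\Delta^2$ are invertible there.

The second equation of (25) gives

$$\gamma\dot r=-\frac\theta H-\theta(I+\eta\Delta^2+\theta\Delta)^{-1}\Delta y.$$

Substitute this into the first equation and separate the mean from the remainder. With $\zeta_j=j/H-(H+1)/(2H)$ for $1\le j\le H$, we obtain

$$\gamma=y_H+\frac{2\theta^2-\eta}H-\frac{H+1}{2H},$$

$$\big[I+\eta\Delta-2\theta^2(I+\eta\Delta^2+\theta\Delta)^{-1}\Delta\big]y=-\zeta.$$

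These equations define $\gamma$ as a rational function of $\theta$ with real coefficients. As $\theta\to\infty$, the bracket equals $-2\theta I+O(1)$, so

$$y_H=\frac{H-1}{4H\theta}+O(\theta^{-2}).$$

Since $H\ge2$, the function $\gamma$ is not even, and $\gamma(\theta)-\gamma(-\theta)$ has finitely many zeros. For imaginary $\theta$ we have $\gamma(-\theta)=\overline{\gamma(\theta)}$. Thus $\dot\Lambda\notin\mathbb R$ for all sufficiently small imaginary $\theta\ne0$.

Fix such a $\theta$. The half-planes $\operatorname{Re}\delta>0$ and $\operatorname{Re}(\dot\Lambda\delta)>0$ contain a common open ray from the origin. For small $\delta$ on this ray, the operators are strongly monotone and

$$|\Lambda|=|1+\dot\Lambda\delta+O(\delta^2)|>1.$$

By the perturbation fact, the iterates from $(w,r,u)=(1,0,0)$ are unbounded. Both $\theta$ and $\delta$ can be arbitrarily small, which gives the Lipschitz bound. $\blacksquare$

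## VII. Conclusion

The periodic cache of WQ-GADMM preserves the convergence of ADMM on convex problems for every penalty, proximal parameter, and refresh period. After the penalty is rescaled, the worst-case best-iterate KKT residual is within an absolute factor of that of ADMM without staleness. The guarantee fails for irregular refresh times and for general monotone operators.

The period-independent rate concerns the best iterate and an age-weighted average of the residuals; a corresponding last-iterate rate remains open. The analysis also does not cover persistent biased quantization, the fixed relative stopping tolerance of [1], or caches refreshed at different times by different groups.
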